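\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{\Large\bfseries Minimax Dimension Estimation in Random Connection Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Serra and Mandjes estimate the intrinsic dimension of a sample from two neighbourhood graphs, and prove a central limit theorem whose rate is logarithmic when $O(n\log n)$ operations are allowed.
We determine the minimax rate for this problem.
If the dimension at scale $\epsilon$ is $d+O(\epsilon^\beta)$, where $d>0$ need not be an integer, then the rate is $n^{-2\beta/(4\beta+d)}$.
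Bounds on the heterogeneity of the degrees lead to faster rates, down to $1/(\sqrt n\log n)$, and we identify these as well.
Two adjacency matrices suffice to attain the rates, while the lower bounds hold for estimators that see the points themselves, in a Euclidean space of large enough fixed dimension.
Our estimator satisfies a Gaussian approximation that is uniform over all distributions on $\R^D$ and reaches down to graphs with an arbitrarily slowly diverging number of edges.
A version without tuning parameters runs in expected time $O(n\log n)$ and loses only a power of $\log\log n$; some such loss is unavoidable.
\end{abstract}

\section{Introduction}

Data recorded in many coordinates often have few degrees of freedom.
Their number, the intrinsic dimension, may be fractional, and it governs how well the data can be compressed and how quickly one can learn from them.
Sometimes all that is known about a sample is which pairs of observations are close.
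This paper determines how accurately the dimension can be estimated from such information.

We work with the correlation dimension of \citet{gp}, the exponent $d$ for which two independent observations are within distance $\epsilon$ with probability about $\epsilon^d$.
Its estimators are built from $U$-statistics.
Limit theorems are given by \citet{dk} for fixed radii, and by \citet{jj} for counts of close pairs with shrinking radii.
\citet{theiler} found that the error has components of orders $n^{-1/2}$ and $n^{-1}$, and discussed the choice of scale; \citet{smith} balanced bias and variance while treating the distances as independent.

Our starting point is the work of \citet{sm}, who observe only the neighbourhood graphs at radii $\epsilon$ and $2\epsilon$.
Their estimator reads $m_n=o(n)$ rows of each adjacency matrix.
Their main result (Theorem~2) states that, under a bias condition and non-degeneracy conditions, it is asymptotically Gaussian with rate $m_n^{-1/2}$.
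They recommend $m_n\asymp\log n$, and they leave the minimax rate for graph data open.

Much of the more recent theory concerns integer dimensions.
\citet{krw} bound the probability of misidentifying the dimension of a manifold, and \citet{adl} recover the dimension consistently from a single sparse graph when the points have a density on $\R^d$.
\citet{sjk} find the minimax rate for a local dimension field at a prescribed scale, for smooth densities on a manifold.
For general distributions, \citet{ccp} prove strong consistency of an estimator of the correlation dimension.
We are not aware of an earlier minimax theorem for this parameter, whether graphs or points are observed.

Three questions are thus left by the theorem of Serra and Mandjes.
The first is its range: its conditions exclude the uniform distribution on a sphere, and for bounded densities they force the average degree to diverge.
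The second is the rate.
They regard a logarithmic rate as essentially optimal, in view of \citet{kol}.
That work, however, is about deconvolution, whereas the $d$ in their bias condition is a functional of the law of the observations.
The third is how to choose the scale.

We address all three.
Theorem~\ref{t:clt} is a finite sample Gaussian approximation without non-degeneracy conditions.
At a fixed scale, and with $O(n\log n)$ entries of the same two matrices, it gives the rate $n^{-1/2}$ in place of $(\log n)^{-1/2}$.
Theorems~\ref{t:upper} and~\ref{t:lower}, our main results, show that the minimax rate for $d$ is polynomial and has three regimes, and provide a studentised limit theorem at any slightly slower rate.
In particular, without a bound on heterogeneity the rate $n^{-2\beta/(2\beta+d)}$ suggested by $n^2$ independent distances cannot be achieved.
Theorem~\ref{t:adapt} shows that the scales can be selected from the data.

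Section~\ref{s:model} fixes the model, and Section~\ref{s:class} the classes of distributions.
The estimator is defined in Section~\ref{s:est}, and its distribution is studied in Section~\ref{s:clt}.
Section~\ref{s:minimax} contains the minimax rates and Section~\ref{s:adapt} the adaptive procedure.
Section~\ref{s:disc} lists what remains open.
All proofs are in the Appendix.

\section{Model, Notation, and Problem Formulation}\label{s:model}

The design points $X_1,\dots,X_n$ are independent with law $F$ on a separable metric space with metric $r$.
The adjacency matrix $\bm A_\epsilon$ has entries $A_{\epsilon,i,j}=\bm 1\{r(X_i,X_j)\le\epsilon\}$, $i\ne j$.
As in \citet{sm}, for $X\sim F$,
\[
p_\epsilon(x)=\PP\{r(X,x)\le\epsilon\},\qquad p_{\epsilon,1}=\E p_\epsilon(X),\qquad p_{\epsilon,2}=\E\{p_\epsilon(X)^2\}.
\]
Two points of a ball of radius $\epsilon$ are at most $2\epsilon$ apart, so for every $F$ and $x$,
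\begin{equation}\label{e:key}
p_\epsilon(x)^2\le p_{2\epsilon,1},\qquad\text{and hence}\qquad p_{\epsilon,2}\le p_{\epsilon,1}\,p_{2\epsilon,1}^{1/2}.
\end{equation}
Following \citet{kegl}, the dimension between the scales $\epsilon>\epsilon'$ is
\[
d(\epsilon,\epsilon')=\ell^{-1}\log(p_{\epsilon,1}/p_{\epsilon',1}),\qquad \ell=\log(\epsilon/\epsilon').
\]
We want to estimate this number, and its limit at small scales.
We write $N=n(n-1)/2$.
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters of the class under consideration.

\section{Role of Scale and Heterogeneity in the Model}\label{s:class}

For $k\ge0$ abbreviate $P_k=p_{2^{-k},1}$, $Q_k=p_{2^{-k},2}$ and $d_k=\log_2(P_k/P_{k+1})$.
Given $d,\beta,L>0$, $K\ge1$ and $\gamma\in[0,\infty]$, let $\F(d)$ be the class of all $F$ with $P_0\ge1/K$ such that, for all $k\ge0$,
\begin{align}
|d_k-d|&\le L\,2^{-k\beta},\tag{B}\label{B}\\
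Q_k&\le K\,2^{k\gamma}P_k^2.\tag{V}\label{V}
\end{align}
The value $\gamma=\infty$ means that \eqref{V} is not imposed.
We write $d(F)=d$ for $F\in\F(d)$.

Condition~\eqref{B} quantifies the bias condition of Serra and Mandjes, whose heuristic bound on the bias corresponds to $\beta=1$.
It requires neither a density nor a manifold.
Condition~\eqref{V} limits how unevenly the edges are spread over the vertices.
For example, the standard Gaussian law on $\R^d$ has $\beta=2$ and $\gamma=0$.
Summing \eqref{B} and using \eqref{e:key}, we have on $\F(d)$
\begin{equation}\label{e:class}
P_k\asymp2^{-kd},\qquad p_{2^{1-k},1}\lesssim P_k,\qquad Q_k\lesssim2^{k\bar\gamma}P_k^2,\qquad\text{where }\bar\gamma=\min(\gamma,d/2).
\end{equation}

Informally, three errors compete at radius $\epsilon$.
The bias is of order $\epsilon^\beta$.
The limited number of close pairs contributes $(n^2\epsilon^d)^{-1/2}$.
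Finally, these pairs may be carried by as few as $n\epsilon^{\bar\gamma}$ points, which contributes $(n\epsilon^{\bar\gamma})^{-1/2}$.
Balancing them suggests the rate
\[
s_n=\max\big\{n^{-2\beta/(2\beta+d)},\ n^{-\beta/(2\beta+\bar\gamma)}\big\}.
\]
When $\gamma=0$ and $\beta>d/2$, all three errors are $O(n^{-1/2})$ over a polynomially wide range of radii, and a slope measured across that range gains a factor $\log n$.
We therefore define
\begin{equation}\label{e:rate}
\psi_n=\begin{cases}
n^{-2\beta/(2\beta+d)}, & \beta+\bar\gamma\le d/2\quad\text{(regime I)},\\
n^{-\beta/(2\beta+\bar\gamma)}, & \beta+\bar\gamma>d/2,\ \gamma>0\quad\text{(regime II)},\\
1/(\sqrt n\log n), & \beta>d/2,\ \gamma=0\quad\text{(regime III)}.
\end{cases}
\end{equation}
For $\gamma=\infty$ this is $n^{-2\beta/(4\beta+d)}$.
Since the rate depends on $d$, risks are taken over the neighbourhoods
\[
\F_n(d)=\bigcup_{|d'-d|\le1/\log n}\F(d').
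\]

\section{Estimation of the Dimension}\label{s:est}

Instead of reading a few complete rows of $\bm A_\epsilon$, we retain each pair with probability $\rho$.
With independent Bernoulli$(\rho)$ variables $\xi_{i,j}$, independent of the design, put
\[
T=\sum_{i<j}\xi_{i,j}A_{\epsilon,i,j},\qquad \hat p=\frac T{\rho N},\qquad t=\E T=\rho Np_{\epsilon,1}.
\]
This is an incomplete $U$-statistic in the sense of \citet{blom}.
Define $T'$, $\hat p'$ and $t'$ in the same way from a radius $\epsilon'<\epsilon$, a probability $\rho'$, and fresh Bernoulli variables.
The estimator is
\begin{equation}\label{e:est}
\hat d_n=\ell^{-1}\log(\hat p/\hat p'),
\end{equation}
with $\hat d_n=0$ if $TT'=0$.
Direct evaluation reads $(\rho+\rho')N$ entries on average.

If entries at other radii can be queried, then most non-edges need not be read.
We count reading an entry, an arithmetic operation, or drawing a random number as one step.
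A metric space is \emph{doubling} if every ball is covered by a bounded number of balls of half its radius; all subsets of finite-dimensional normed spaces are.

\begin{proposition}\label{p:cost}
Suppose that the support of $F$ is doubling and that $\E\,r(X_1,X_2)^a<\infty$ for some $a>0$.
In $O\{n(k+\log n)\}$ expected steps, reading only adjacency matrices at dyadic radii, one can construct descriptions and cardinalities of sets of pairs $\mathcal C_0,\dots,\mathcal C_k$ such that $\mathcal C_j$ contains all edges of $\bm A_{2^{-j}}$ and only edges of $\bm A_{2^{3-j}}$.
After this, $T$ can be evaluated at radius $2^{-j}$ in $O(n+\rho|\mathcal C_j|)$ expected steps.
\end{proposition}

The constants here depend on the doubling constant and on the moment.
The construction is a standard hierarchy of nets; cf.~\citet{hm}.

\section{Asymptotic Distribution of the Estimator}\label{s:clt}

Define
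\[
\mathcal V=\E\Big\{\frac{p_\epsilon(X)}{p_{\epsilon,1}}-\frac{p_{\epsilon'}(X)}{p_{\epsilon',1}}\Big\}^2,\qquad
\sigma^2=\frac{4\mathcal V}n+\frac{1-\rho}t+\frac{1-\rho'}{t'},\qquad
\Gamma=\max\Big(\frac{p_{2\epsilon,1}}{p_{\epsilon,1}},\frac{p_{2\epsilon',1}}{p_{\epsilon',1}}\Big).
\]

\begin{theorem}\label{t:clt}
There is an absolute constant $C$ such that for every $F$, all $n\ge2$, $\epsilon>\epsilon'>0$ and $\rho,\rho'\in(0,1/2]$,
\[
\sup_{z\in\R}\Big|\PP\Big[\frac{\ell\{\hat d_n-d(\epsilon,\epsilon')\}}\sigma\le z\Big]-\Phi(z)\Big|\le C\eta^{1/4},
\qquad \eta=\Gamma\max(\rho,\rho')+\frac1{\min(t,t')},
\]
where $\Phi$ is the standard Gaussian distribution function.
If $r$ comes from a norm on $\R^D$, then $\Gamma\le13^D$.
\end{theorem}

On $\R^D$, therefore, a central limit theorem holds along any sequence of distributions and radii with $n^2p_{\epsilon',1}\to\infty$, provided that $\rho=\rho'$ tends to zero slowly enough.
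If instead $n^2p_{\epsilon',1}\to0$, the smaller graph is empty with probability tending to one.
Some thinning is needed for a statement of this generality: for the uniform law on a circle and fixed radii, the complete $U$-statistics are degenerate and the limit is not Gaussian.

\begin{remark}
Take $\epsilon=2\epsilon'$ and $\rho=\rho'=m_n/n$, so that we read as many entries as \citet{sm}, up to a constant.
Then $\mathcal V$ is the quantity in their Theorem~2, and their explicit estimator has $\mathcal V/m_n$ in place of
\[
\sigma^2=4\mathcal V/n+O\{1/(n\,m_n\,p_{\epsilon',1})\}.
\]
The ratio of $\sigma^2$ to $\mathcal V/m_n$ tends to zero whenever $m_n=o(n)$ and $np_{\epsilon',1}\mathcal V\to\infty$.
\end{remark}

\begin{remark}
Confidence intervals for $d(\epsilon,\epsilon')$ do not require an estimate of $\mathcal V$.
Split the sample into a fixed number $J\ge2$ of equal blocks.
If $\eta\to0$, the $J$ estimates are independent and asymptotically Gaussian, so their Student statistic has a $t_{J-1}$ limit.
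\end{remark}

For a fixed kernel the asymptotic normality of incomplete $U$-statistics is classical \citep{janson}, and \citet{ck} give quantitative versions.
The point of Theorem~\ref{t:clt} is that \eqref{e:key} removes all moment and non-degeneracy conditions, including those needed to linearise the logarithms.
Distribution-free bounds on $\Gamma$ go back to \citet{ay}.

\section{Minimax Rates for the Intrinsic Dimension}\label{s:minimax}

We now use \eqref{e:est} with $\epsilon=2^{-k}$ and $\epsilon'=2^{-k'}$, where
\begin{equation}\label{e:tune}
k=\lceil\beta^{-1}\log_2(1/\psi_n)\rceil,\qquad
k'=\begin{cases}k+1&\text{in regimes I and II},\\ \lceil d^{-1}\log_2n\rceil&\text{in regime III}.\end{cases}
\end{equation}
At radius $2^{-j}$ the retention probability is $\alpha\min\{1,2^{jd}(ns_n)^{-2}\}$, with $0<\alpha\le1/2$.

\begin{theorem}\label{t:upper}
Fix $d,\beta,\gamma,K,L$.
On any separable metric space the following hold.

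(i) If $\alpha=1/2$, there is a constant $C$ such that for all $x>0$,
\[
\limsup_{n\to\infty}\sup_{F\in\F_n(d)}\PP\{|\hat d_n-d(F)|>x\psi_n\}\le C/x^2.
\]

(ii) If $\alpha=\alpha_n\to0$ and $\alpha_n/s_n^2\to\infty$, then uniformly over $F\in\F_n(d)$,
\[
\frac{\hat d_n-d(F)}{\hat S_n}\stackrel d\longrightarrow N(0,1),\qquad\text{where}\qquad \hat S_n=\frac1\ell\Big(\frac1T+\frac1{T'}\Big)^{1/2},
\]
and $\hat S_n\asymp\psi_n/\sqrt{\alpha_n}$ with probability tending to one.

Under the assumptions of Proposition~\ref{p:cost}, both estimators can be evaluated in $O(n\log n)$ expected steps.
\end{theorem}

In (ii) the sequence $\alpha_n$ may decrease arbitrarily slowly; it plays the role of undersmoothing.
The next theorem shows that $\psi_n$ cannot be improved, even with full access to the design points and unlimited computation.

\begin{theorem}\label{t:lower}
Let $r$ be the Euclidean distance on $\R^D$, and let $d>0$.

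(i) For every $\gamma\in[0,\infty]$ there are $D_0$ and $K_0$, depending only on $d$ and $\gamma$, with the following property.
For all $D\ge D_0$, $K\ge K_0$ and $\beta,L>0$ there is $c>0$ such that
\begin{equation}\label{e:lower}
\liminf_{n\to\infty}\ \inf_{\hat d}\sup_{F\in\F_n(d)}\PP\{|\hat d-d(F)|\ge c\,\psi_n\}\ge1/4,
\end{equation}
where the infimum is over all, possibly randomised, functions of $X_1,\dots,X_n$.
The supremum can be restricted to $F$ supported in a ball of radius $2$.

(ii) If $\gamma=\infty$, then \eqref{e:lower} holds for every $D>d+\beta$, once $K$ and $L$ are large enough.
Here the supremum can be restricted to $F$ that have a density on the unit ball and satisfy $|p_{\epsilon,1}/(c_F\epsilon^{d(F)})-1|\le L\epsilon^\beta$ for some $c_F>0$ and all $\epsilon\le1$.
\end{theorem}

So $\psi_n$ is the minimax rate, both for two adjacency matrices at radii of our choice and for the points themselves.
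Part (ii) shows that the rate $n^{-2\beta/(4\beta+d)}$ is not an effect of imposing \eqref{B} only at dyadic radii.

Regime II is related to tail index estimation, and its lower bounds adapt the perturbation of \citet{hw}.
At a single scale, the worst case relative error $(n^2p_{\epsilon,1})^{-1/4}$ has a known analogue for the collision probability of a discrete law; see \citet{aost} and \citet{skorski}.
In regime I we use random signs, as in \citet{paninski}.
The additional difficulty here is that the competing distributions must obey \eqref{B} and \eqref{V} at all scales at once, with different non-integer exponents.

\section{Data-Driven Choice of the Scales}\label{s:adapt}

The choice \eqref{e:tune} uses $\beta$, $\gamma$ and a rough value of $d$.
The following procedure uses none of $d,\beta,\gamma,K,L$.
Split the sample into $b=\lceil200\log\log n\rceil$ blocks of size $m=\lfloor n/b\rfloor$, and consider the levels $0\le k\le\lceil\log^2n\rceil$.

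\begin{enumerate}
\item Let $Z_k$ be the sum of $|\mathcal C_k|$ over the blocks. (If Proposition~\ref{p:cost} is not used, let $\mathcal C_k$ be the edge set of $\bm A_{2^{-k}}$ in the block.) Let $\rho_k$ be $\min(1/b,n/Z_k)$ rounded down to a power of two. In each block, count the edges of $\bm A_{2^{-k}}$ that are retained with probability $\rho_k$.
\item Call $k<k'$ \emph{admissible} if at least half of the blocks retain $b$ or more edges at both levels. For such a pair, compute \eqref{e:est} in each block, and form the closed interval between the $\lceil b/4\rceil$-th smallest and the $\lceil b/4\rceil$-th largest estimate.
\item For each $k$ let $I_k$ be the shortest of these intervals over $k'>k$, or $\R$ if there is none. Let $I_k^*$ have the same centre and three times the length.
\item Let $\hat k$ be the smallest $k$ with $\bigcap_{j\ge k}I_j^*\ne\emptyset$, and let $\tilde d_n$ be the point of $\bigcap_{j\ge\hat k}I_j^*$ closest to zero.
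\end{enumerate}

Intersecting intervals is the form of the method of \citet{lepski} due to \citet{gn}; agreement across scales was proposed for the correlation dimension by \citet{gs}.
Intervals built from the order statistics of block estimates are used by \citet{kbw}.
They are valid here because Theorem~\ref{t:clt} holds at every scale with enough retained edges.

\begin{theorem}\label{t:adapt}
(i) For all $d,\beta,\gamma,K,L$ there is a constant $C$ such that
\[
\sup_{F\in\F_n(d)}\PP\{|\tilde d_n-d(F)|>C(\log\log n)^{3/2}\psi_n\}\longrightarrow0.
\]
Under the assumptions of Proposition~\ref{p:cost}, $\tilde d_n$ takes $O(n\log n)$ expected steps.

(ii) In the setting of Theorem~\ref{t:lower}(i) with $\gamma=\infty$, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\hat d}\sup_{\beta\in[1,2]}\sup_{F\in\F_n(d)}\PP\{|\hat d-d(F)|\ge c(\log\log n)^{2/(4+d)}\psi_n\}\ge1/2,
\]
where both $\F_n(d)$ and $\psi_n$ depend on $\beta$.
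\end{theorem}

Part (ii) follows the argument of \citet{carp} for the tail index.

\begin{remark}
If $\beta$ and $\gamma$ are known, no prior localisation of $d$ is needed in regimes II and III or in the interior of regime I.
Computed on half of the sample, $\tilde d_n$ is within $1/\log n$ of $d(F)$ with probability tending to one, so it can be used to tune $\hat d_n$ on the other half.
\end{remark}

\section{Discussion}\label{s:disc}

Once the bias decays like a power of the scale, the correlation dimension can be estimated at a polynomial rate.
Reducing the data to two adjacency matrices does not change that rate.
Nor does a budget of $O(n\log n)$ steps, provided that entries can be queried at $O(\log n)$ radii.
What does change it is the heterogeneity of the degrees.

Some points remain open.
The threshold $D_0$ in Theorem~\ref{t:lower}(i) is large, and we have not determined the rates when $D$ is only slightly larger than $d$.
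The two powers of $\log\log n$ in Theorem~\ref{t:adapt} do not match.
The constants in Section~\ref{s:adapt} were chosen to simplify the proof, and we report no numerical experiments.
Finally, for noisy data Theorem~\ref{t:clt} applies to the dimension of the observed law at the chosen scale; recovering the dimension of the noiseless signal is a different problem.

\appendix
\section*{Appendix}

We use the following standard results.
By the Berry--Esseen theorem, a sum of independent centred variables $Y_i$ with total variance $v$ is within $Cv^{-3/2}\sum\E|Y_i|^3$ of $N(0,v)$ in Kolmogorov distance.
By Hoeffding's inequality, the mean of $b$ independent indicators exceeds its expectation by $x$ or more with probability at most $e^{-2bx^2}$.
By Le Cam's lemma, if priors on $\F(d)$ and $\F(d-\delta)$ give laws of the sample at total variation distance at most $1/2$, then every estimator errs by at least $\delta/2$ with worst case probability at least $1/4$.
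By Fano's lemma, if $J$ laws have Kullback--Leibler divergence at most $x$ from a common law, then every rule for identifying them has average error probability at least $1-(x+\log2)/\log J$.
For the last two, and the usual inequalities between divergences, see \citet[Chapter~2]{tsy}.

\paragraph{Proof of Proposition~\ref{p:cost}:}
Write $e_j=2^{-j}$.
At level $j$ we keep a set of design points, the centres, at mutual distances greater than $e_j$, and we assign every point to a centre within $e_j$.
Two centres are \emph{linked} if they are within $4e_j$; each centre is linked to itself.
We start at level $-k_*$ with the single centre $X_1$, where $k_*\ge0$ is the least integer such that all points are within $2^{k_*}$ of $X_1$.
Finding $k_*$ takes $O\{n(1+k_*)\}$ steps.
Since $2^{ak_*}\le1+2^a\sum_ir(X_1,X_i)^a$, Jensen's inequality gives $\E k_*=O(\log n)$.

To pass to level $j+1$, scan the points.
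Compare $X_i$ with the new centres created so far whose level $j$ centre is linked to that of $X_i$.
These lie within $6e_j$ of $X_i$ and are $e_{j+1}$-separated, so there are $O(1)$ of them.
By the triangle inequality they include all new centres within $4e_{j+1}$ of $X_i$.
Assign $X_i$ to one within $e_{j+1}$ if possible, and otherwise make it a new centre.
A second scan of the same lists finds the new links.
Each level thus takes $O(n)$ steps.

Let $\mathcal C_j$ consist of the pairs whose level $j$ centres are linked.
It contains all pairs within $e_j$, and only pairs within $6e_j$.
It is a disjoint union of $O(n)$ sets, each made of all pairs inside one cell or between two cells.
Hence it can be counted in $O(n)$ steps, and its retained pairs can be listed by drawing geometric gaps.
Pairs outside $\mathcal C_j$ do not contribute to $T$.\qed

\paragraph{Proof of Theorem~\ref{t:clt}:}
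Write $p=p_{\epsilon,1}$, and use primes for the corresponding quantities at radius $\epsilon'$.
Decompose $\Delta=\hat p/p-1=H+R+M$, where
\begin{gather*}
H=\frac2n\sum_i\Big\{\frac{p_\epsilon(X_i)}p-1\Big\},\qquad
M=\frac1t\sum_{i<j}(\xi_{i,j}-\rho)A_{\epsilon,i,j},\\
R=\frac1{Np}\sum_{i<j}\{A_{\epsilon,i,j}-p_\epsilon(X_i)-p_\epsilon(X_j)+p\}.
\end{gather*}
The three terms are centred and uncorrelated.
The summands of $R$ are uncorrelated with variance at most $p$, so $\E R^2\le1/(Np)=\rho/t$.
Also $\E M^2=(1-\rho)/t$.
Therefore
\begin{equation}\label{e:mom}
\E\Delta^2\le\frac{4p_{\epsilon,2}}{np^2}+\frac1t.
\end{equation}

In the rest of this proof constants are absolute, and we may assume $\eta\le1$.
Put $\tau=\min(t,t')$ and $v=(1-\rho)/t+(1-\rho')/t'$, so that $1/\tau\le\eta$ and $\sigma^2\ge v\ge1/(2\tau)$.
By \eqref{e:key} and $n^2\ge2N$,
\begin{equation}\label{e:sup}
\frac{2p_\epsilon(x)}{np}\le\Big(\frac{2\Gamma}{Np}\Big)^{1/2}=\Big(\frac{2\Gamma\rho}t\Big)^{1/2}\le(2\eta/\tau)^{1/2}\le2\sigma\eta^{1/2}.
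\end{equation}
Inserting this in \eqref{e:mom}, and using $\Gamma\ge1$ for the bound on $R$,
\begin{equation}\label{e:mom2}
\E\Delta^2\le4(\eta/\tau)^{1/2}\le\min(4\eta,\,6\sigma\eta^{1/2}),\qquad \E|R|\le(\eta/\tau)^{1/2}\le2\sigma\eta^{1/2}.
\end{equation}
The same bounds hold with primes.

Outside an event of probability $32\eta$ we have $|\Delta|,|\Delta'|\le1/2$.
Then $\ell\{\hat d_n-d(\epsilon,\epsilon')\}=\log(1+\Delta)-\log(1+\Delta')$ differs from $S=(H-H')+(M-M')$ by at most
\[
W=|R|+|R'|+\Delta^2+\Delta'^2.
\]
By \eqref{e:mom2} and Markov's inequality, $\PP(W>\sigma\eta^{1/4})\lesssim\eta^{1/4}$.
It therefore suffices to show that $S$ is within $O(\eta^{1/2})$ of $N(0,\sigma^2)$ in Kolmogorov distance.

Given the design, $M-M'$ is a sum of independent centred variables bounded by $1/\tau$, with variance
\[
\hat v=\frac{1-\rho}t(1+H+R)+\frac{1-\rho'}{t'}(1+H'+R').
\]
Thus $\hat v/v-1$ is a convex combination of $H+R$ and $H'+R'$, and $\E|\hat v/v-1|\le2\eta^{1/2}$.
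The conditional law of $M-M'$ is within $O(\tau^{-1/2}+|\hat v/v-1|)$ of $N(0,v)$.
This is trivial if $\hat v<v/2$, and otherwise follows from the Berry--Esseen theorem and a comparison of $N(0,\hat v)$ with $N(0,v)$.
Since $H-H'$ is a function of the design, $S$ is within $O(\eta^{1/2})$ of $H-H'+Z$, where $Z\sim N(0,v)$ is independent of the design.

Now $H-H'$ has variance $4\mathcal V/n$, and by \eqref{e:sup} it is a sum of independent centred variables bounded by $2\sigma\eta^{1/2}$.
Write $Z$ as a sum of so many independent Gaussian variables that their third absolute moments have negligible sum.
A second application of the Berry--Esseen theorem puts $H-H'+Z$ within $O(\eta^{1/2})$ of $N(0,\sigma^2)$.

For the last claim, take a maximal subset of $\R^D$ with mutual distances greater than $\epsilon/2$, and partition $\R^D$ into cells $V$ lying within $\epsilon/2$ of these centres.
Write $V\sim V'$ if the centres are within $3\epsilon$.
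By comparing volumes of balls of radius $\epsilon/4$, each cell is related to at most $13^D$ cells.
Hence
\[
p_{2\epsilon,1}\le\sum_{V\sim V'}F(V)F(V')\le13^D\sum_VF(V)^2\le13^Dp_{\epsilon,1}.
\]
This concludes the proof.\qed

\paragraph{Proof of Theorem~\ref{t:upper}:}
Both $k$ and $k'$ are $O(\log n)$, so at these levels \eqref{e:class} holds uniformly over $\F_n(d)$.
For $j\in\{k,k'\}$ and large $n$ we claim that
\begin{equation}\label{e:facts}
2^{-k\beta}\le\psi_n,\qquad \ell\asymp s_n/\psi_n,\qquad P_j\asymp2^{-jd}\gtrsim(ns_n)^{-2},\qquad \frac{Q_j}{nP_j^2}\lesssim s_n^2.
\end{equation}
In regimes I and II we have $\psi_n=s_n$ and $2^j\asymp s_n^{-1/\beta}$, so the claim follows from $s_n^{2+d/\beta}\ge n^{-2}$ and $s_n^{2+\bar\gamma/\beta}\ge n^{-1}$.
In regime III we have $s_n=n^{-1/2}$, $k'-k\sim\{1/d-1/(2\beta)\}\log_2n$, $2^{-jd}\gtrsim1/n$ and $Q_j\le KP_j^2$, which again gives the claim.

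By \eqref{e:facts}, $t\asymp t'\asymp\alpha s_n^{-2}$ and $\mathcal V/n\lesssim s_n^2$.
By \eqref{e:mom}, $\E\Delta^2+\E\Delta'^2\lesssim s_n^2/\alpha$.
Moreover $d(\epsilon,\epsilon')$ is the average of $d_k,\dots,d_{k'-1}$, so it is within $L\psi_n$ of $d(F)$.

For (i), outside an event of probability $O(s_n^2)$ we have $|\Delta|,|\Delta'|\le1/2$, and then
\[
|\hat d_n-d(F)|\le2(|\Delta|+|\Delta'|)/\ell+L\psi_n.
\]
The right-hand side has second moment $O(\psi_n^2)$, and Markov's inequality applies.

For (ii), $\eta\lesssim\alpha_n+s_n^2/\alpha_n\to0$, and $\sigma^2=(1/t+1/t')\{1+O(\alpha_n)\}\asymp s_n^2/\alpha_n$.
The standardised bias is at most $\ell L\psi_n/\sigma\lesssim\sqrt{\alpha_n}$.
Since $T/t=1+\Delta$ and $T'/t'=1+\Delta'$, we have $\ell\hat S_n/\sigma\to1$ in probability, uniformly.
Theorem~\ref{t:clt} and Slutsky's lemma give the result.

Finally, $\E|\mathcal C_j|\le Np_{2^{3-j},1}\lesssim NP_j$.
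By Proposition~\ref{p:cost} the expected cost is $O(n\log n+t+t')$, and $t+t'\lesssim s_n^{-2}\le n$.\qed

\paragraph{Proof of Theorem~\ref{t:lower}(i):}
In each regime we construct a null hypothesis in $\F(d)$ and an alternative in $\F(d-\delta)$, with $\delta\asymp\psi_n$, and apply Le Cam's lemma.
Throughout, $n$ is large.

\emph{Trees in Euclidean space.}
Consider words $\omega=(\omega_0,\omega_1,\dots)$ with letters in $\{1,\dots,\Lambda\}$, and call $(\omega_0,\dots,\omega_k)$ the node of $\omega$ at level $k$.
With an orthonormal basis $(e_{i,a})$ of $\R^{3\Lambda}$, $i\in\{0,1,2\}$, $1\le a\le\Lambda$, set
\[
\varphi(\omega)=\sum_{j\ge0}2^{-j}e_{j\bmod3,\,\omega_j}.
\]
Then $\|\varphi(\omega)\|\le2$.
If $\omega$ and $\omega'$ first differ at position $j$, then treating the three orthogonal blocks separately gives
\[
2^{-j}<\tfrac67\sqrt2\,2^{-j}\le\|\varphi(\omega)-\varphi(\omega')\|\le\tfrac87\sqrt2\,\big(1+\tfrac14+\tfrac1{16}\big)^{1/2}2^{-j}<2^{1-j}.
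\]
So two images are within $2^{-k}$ exactly when the words share their node at level $k$.
For the image of any law on words, $P_k$ and $Q_k$ are therefore the sums of squares and of cubes of the masses at level $k$.
It remains to construct trees of masses in which the number of roots, and of children of each node, is bounded by some $\Lambda$ depending only on $d$ and $\gamma$.
We then take $D_0=3\Lambda$.
Our tool is a variant of the splitting procedure of \citet{kak}.
Call a finite family of positive masses \emph{$\kappa$-balanced} if the largest is at most $\kappa$ times the smallest.

\begin{lemma}\label{l:split}
Let $\kappa\ge7$ and $0<\theta_-\le\theta_+<1$.
Take a $\kappa$-balanced family with at least $\kappa^2/(1-\theta_+)$ members, total mass $w$, and sum of squares $y_0$.
Let $y_{i+1}/y_i\in[\theta_-,\theta_+]$ for all $i$.
Then the family can be refined successively so that generation $i$ is $\kappa$-balanced with sum of squares $y_i$.
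The masses of generation $i$ are within a factor $\kappa$ of $y_i/w$, and each has at most $\kappa^2/\theta_-$ children.
\end{lemma}

\begin{proof}
We pass from generation $i$ to $i+1$ by repeatedly splitting the currently largest mass $\mu$ into $q\mu$ and $(1-q)\mu$, with $q\in[1/7,1/2]$.
This preserves $\kappa$-balance.
It lowers the sum of squares by $2q(1-q)\mu^2$, which can be any number in $[\mu^2/4,\mu^2/2]$.
Let $G$ be the excess of the current sum of squares over $y_{i+1}$.
Initially $\mu^2\le(1-\theta_+)y_i\le G$, by balance and the number of members.
While $G>\mu^2/2$, lower $G$ by $\mu^2/4$; this keeps $G\ge\mu^2/4$, because $\mu$ does not increase.
As $\mu\ge y_{i+1}/w$, after finitely many splits $G\in[\mu^2/4,\mu^2/2]$, and one more split makes $G=0$.
Finally, $y_i/w$ is a weighted average of the masses of generation $i$, which gives the last two claims.
\end{proof}

\emph{Completing a finite tree.}
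For regimes I and III let $\theta=2^{-d}$, $\theta_-=\theta/2$, $\theta_+=(1+\theta)/2$, and
\[
N_0=\lceil49/(1-\theta_+)\rceil,\qquad a_k=\theta^k/(2N_0),\qquad k_1=\lceil(3/d)\log_2n\rceil.
\]
The null has $2N_0$ equal masses at level $0$.
Up to level $k_1$ both hypotheses will live on the same labelled tree, and all masses at level $k$ will be within an absolute constant factor of $a_k$.
Beyond level $k_1$ we continue by Lemma~\ref{l:split}, with constant ratio $2^{-d}$ for the null and $2^{-d+\delta}$ for the alternative.
All levels are then $\kappa$-balanced for an absolute constant $\kappa$, so $Q_k\le\kappa P_k^2$, and \eqref{V} holds for every $\gamma$.

In this continuation, label the children of each node by an independent uniformly random injection into $\{1,\dots,\Lambda\}$.
These labels are part of the priors.
With probability at least $1-NP_{k_1}=1-o(1)$ the sampled words have distinct nodes at level $k_1$.
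Given such nodes, and after averaging over the labels, all later letters are independent and uniform under either hypothesis.
Up to $o(1)$, it thus suffices to bound the total variation distance between the laws of the $n$ sampled nodes at level $k_1$.
A $\chi^2$-divergence of at most $1/2$ is enough.

\emph{Regime I.}
Let $k_0=\lceil2\log_2n/(2\beta+d)\rceil$, $J=k_1-k_0$, and $\delta=c\,2^{-k_0\beta}$ with $0<c\le L$.
Use Lemma~\ref{l:split} with $\kappa=7$ to build levels $k\le k_0$ with $P_k=a_k$.
The \emph{share} of a set of nodes at level $k_0$ is its sum of squares divided by $a_{k_0}$.
A single node has share at most $49a_{k_0}$, which is polynomially small in $n$, while $J=O(\log n)$.
With $\zeta=(1-\theta)/8$, we can therefore choose disjoint groups $G_1,\dots,G_J$ with shares $w_j\in[\zeta/j^2,2\zeta/j^2]$.
The remaining nodes form a group $G_0$ with share $w_0\ge1/2$.
Every group has more than $N_0$ members, and its total mass is within a factor $7$ of its share.

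For $j\ge1$, refine $G_j$ down to level $k_1$ with constant ratio $\theta$.
Then replace each of its nodes at level $k_0+j$, together with the subtree below it, by two \emph{twin} copies in which all masses are halved.
At level $k_0+i$ the sum of squares of this group is $w_ja_{k_0+i}$ if $i<j$, and half of that if $i\ge j$.
Refine $G_0$ so that its sum of squares at level $k_0+i$ is
\[
\Big(w_0+\frac12\sum_{j=1}^iw_j\Big)a_{k_0+i}.
\]
This is possible, since successive ratios lie between $\theta$ and $\theta(1+2\zeta)\le\theta_+$.
We have now defined the null.
It has $P_k=a_k$, and by Lemma~\ref{l:split} its masses at level $k$ are within an absolute constant factor of $a_k$.

For the alternative, toss an independent fair coin for each pair of twins in $G_j$, $j\ge1$.
Multiply the masses of the selected twin by $1+u_j$ and those of the other by $1-u_j$, where
\[
w_ju_j^2/2=2^{j\delta}-2^{(j-1)\delta}.
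\]
Then $u_j^2\lesssim j^2\delta=o(1)$, uniformly in $j\le J$.
Whatever the coins, the sum of squares of $G_j$ is multiplied by $1+u_j^2$ from level $k_0+j$ onwards, so $P_{k_0+i}=2^{i\delta}a_{k_0+i}$.
Thus $d_k=d$ for $k<k_0$ and $d_k=d-\delta$ for $k\ge k_0$.
As $c\le L$, the alternative is in $\F(d-\delta)$.

Index the pairs of twins by $h$.
Let $\mu_h$ be the null mass of pair $h$ and $u_{(h)}$ its perturbation.
Different pairs have disjoint sets of descendants.
So, with independent uniform signs $\varsigma_h$, the divergence of the mixture from the null satisfies
\[
1+\chi^2=\E\Big(1+\sum_h\varsigma_hu_{(h)}^2\mu_h\Big)^n\le\prod_h\cosh\big(nu_{(h)}^2\mu_h\big)\le\exp\Big(\frac{n^2}2\sum_{j=1}^Ju_j^4w_ja_{k_0+j}\Big).
\]
The last sum is $\lesssim\delta^2a_{k_0}\sum_jj^2\theta^j\lesssim c^2n^{-2}$.
Hence $\chi^2\le1/2$ for small $c$.

\emph{Regime II.}
Let $\lambda=2^{d-2\bar\gamma}$.
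Take a $7$-balanced tree of total mass one whose sums of squares are $y_k=y_0\lambda^{-k}$.
It exists by Lemma~\ref{l:split} if $\lambda>1$, and is a single path if $\lambda=1$.
Choose $\Lambda\ge2^{d+1}$ so large that this tree does not use the letter $\Lambda$.
Draw a word from the tree, and an independent exit time $E\ge0$ with $\PP(E>k)=\pi_k$.
Keep the letters before position $E$, put the letter $\Lambda$ at position $E$, and continue with independent uniform letters.
Then
\[
P_k=\pi_k^2y_k+(1-\pi_0)^2\Lambda^{-k}+\sum_{j=1}^k(\pi_{j-1}-\pi_j)^2y_{j-1}\Lambda^{j-k}.
\]
Writing $P_k=\pi_k^2y_k(1+z_k)$ and $q_k=\pi_{k+1}/\pi_k$, this becomes
\[
z_0=\frac{(1-\pi_0)^2}{\pi_0^2y_0},\qquad z_{k+1}=\Psi(z_k,q_k),\qquad \Psi(z,q)=\frac\lambda{q^2}\Big\{\frac z\Lambda+(1-q)^2\Big\}.
\]
The map $\Psi(\cdot,q)$ has the fixed point $z(q)=\lambda(1-q)^2/(q^2-\lambda/\Lambda)$.
It is positive and smooth near $q_*=2^{-\bar\gamma}<1$, because $\lambda/q_*^2=2^d\le\Lambda/2$.
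Choose $\pi_0\in(0,1)$ so that $z_0=z(q_*)$.

For the null, take $q_k=q_*$ for all $k$.
Then $z_k$ is constant and $d_k=d$.
For the alternative, let $k_0=\lceil\log_2n/(2\beta+\bar\gamma)\rceil$, $\delta=c\,2^{-k_0\beta}$ and $q'=2^{\delta/2}q_*$.
Take $q_k=q_*$ for $k<k_0$ and $q_k=q'$ for $k>k_0$, and let $q_{k_0}$ solve $\Psi\{z(q_*),q_{k_0}\}=z(q')$.
Since $\partial\Psi/\partial q<0$, there is a solution $q_{k_0}=q_*+O(\delta)$.
Then $d_k=d$ for $k<k_0$, $d_{k_0}=d+O(\delta)$, and $d_k=d-\delta$ for $k>k_0$.
So \eqref{B} holds with $d-\delta$ in place of $d$ if $c$ is small.

Under both hypotheses, $\pi_ky_k$ decreases by a factor $\lambda/q_k\le\Lambda$ per level.
A node at level $k$ has mass at most $7\pi_ky_k$ if no exit has occurred, at most $\Lambda^{-k}$ if $E=0$, and at most $7\pi_{j-1}y_{j-1}\Lambda^{j-k}$ if $E=j\in\{1,\dots,k\}$.
All of these are $O(\pi_ky_k)$.
As $P_k\ge\pi_k^2y_k$,
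\[
Q_k\lesssim\pi_ky_kP_k\le P_k^2/\pi_k\lesssim2^{k\bar\gamma}P_k^2,
\]
with constants depending only on $d$ and $\gamma$.
This gives \eqref{V}, and $P_0$ is a positive constant.

The hypotheses differ only in the law of $E$.
By the chain rule, the Kullback--Leibler divergence of the alternative sample from the null sample is at most a constant times
\begin{equation}\label{e:kl}
n\sum_{k\ge k_0}\pi_k(q_k-q_*)^2\lesssim n\delta^22^{-k_0\bar\gamma}\le c^2.
\end{equation}
For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$.

\emph{Regime III.}
Let $u=1/(2\sqrt n)$, $\delta=u/(2k_1)$, and
\[
f_k=\frac{(1+u^2)(2^{k\delta}-1)}{2u},\qquad 0\le k\le k_1.
\]
Then $f_0=0$, $0\le f_k\le1/2$, and $f_{k+1}-f_k=O(1/k_1)$.
Divide the $2N_0$ roots into two equal halves.
By Lemma~\ref{l:split}, refine them so that their sums of squares are $a_k(1+f_k)/2$ and $a_k(1-f_k)/2$.
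This is the null, and it has $P_k=a_k$.
For the alternative, multiply the masses of the first half by $1+u$ and those of the second by $1-u$.
Then
\[
P_k=a_k(1+u^2+2uf_k)=(1+u^2)2^{k\delta}a_k,
\]
so $d_k=d-\delta$ for all $k$.
Under both hypotheses the masses at level $k$ are within an absolute constant factor of $a_k$.
The divergence between the laws of the sampled nodes is $\chi^2=(1+u^2)^n-1\le e^{1/4}-1<1/2$.\qed

\paragraph{Proof of Theorem~\ref{t:lower}(ii):}
Let $s=n^{-1/(2\beta+d/2)}$, so that $s^\beta=\psi_n$.
For $\delta\in\{0,cs^\beta\}$, with $c\le1$, define on $\R^D$
\[
f_\delta(x)=\|x\|^{d/2-D}\max(1,s/\|x\|)^{\delta/2}\,\bm 1\{\|x\|\le1\},\qquad
h_\delta(x)=\|x\|^{d/2-D}(s/\|x\|)^{\delta/2}.
\]
Let $F_\delta$ have density proportional to $f_\delta$, and note that $\int f_\delta\asymp1$.
The two functions agree for $\|x\|\le s$.
For $s<\|x\|\le1$, since $\delta\log(1/s)\to0$,
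\[
0\le f_\delta(x)/h_\delta(x)-1\le\delta\log(\|x\|/s)\lesssim\delta(\|x\|/s)^\beta\le\|x\|^\beta.
\]
Thus $f_\delta\le2h_\delta$ and $|f_\delta(x)-h_\delta(x)|\lesssim\|x\|^\beta h_\delta(x)$ everywhere.
By scaling,
\[
I_a(\epsilon)=\iint_{\|x-y\|\le\epsilon}\|x\|^ah_\delta(x)h_\delta(y)\,dx\,dy=\epsilon^{d-\delta+a}I_a(1).
\]
For $a\in\{0,\beta\}$ we have $I_a(1)\asymp1$: the integral converges at the origin because $d-\delta$ stays away from zero, and at infinity because $d+\beta<D$.
It follows that under $F_\delta$,
\[
p_{\epsilon,1}=\frac{I_0(\epsilon)+O\{I_\beta(\epsilon)\}}{(\int f_\delta)^2}=c_{F_\delta}\,\epsilon^{d-\delta}\{1+O(\epsilon^\beta)\}.
\]
This gives \eqref{B} for all $k$ beyond a constant.
The last claim of Theorem~\ref{t:clt} gives $0\le d_k\le D\log_213$ for the other $k$, and $P_0\ge13^{-D}$.
So $F_\delta\in\F(d-\delta)$ for large $K$ and $L$.
Finally,
\[
\int(\sqrt{f_\delta}-\sqrt{f_0})^2=s^{d/2}\int_{\|y\|\le1}\|y\|^{d/2-D}(\|y\|^{-\delta/4}-1)^2\,dy\lesssim\delta^2s^{d/2}\le c^2/n.
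\]
Normalising the densities changes this bound by a constant factor.
The laws of the two samples are thus at Hellinger distance $O(c)$, and Le Cam's lemma applies for small $c$.\qed

\paragraph{Proof of Theorem~\ref{t:adapt}:}
(i) Since $Z_k\le n^2$, each $\rho_k$ takes one of $O(\log n)$ values.
We may suppose that independent Bernoulli variables are drawn in advance for every block, level and value.
There are $O(\log^6n)$ possible quadruples $(k,k',\rho,\rho')$.
Fix one, and define $\tau=\min(t,t')$, $\sigma$ and $\eta$ for sample size $m$.
The blocks are independent and identically distributed, and $\Gamma\lesssim1$.
For large $n$, each of the following statements fails with probability at most $4e^{-b/32}$, by Hoeffding's inequality.
\begin{itemize}
\item[(a)] If $\tau<b/4$, the pair is not admissible.
Indeed, by Markov's inequality a block retains $b$ edges at both levels with probability at most $1/4$.
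\item[(b)] If $\tau\ge b/4$, the interval contains $d(2^{-k},2^{-k'})$ and has length at most $4\sigma/\ell$.
Indeed, $\eta\lesssim1/b\to0$.
By Theorem~\ref{t:clt}, a block estimate falls on each side of the target with probability at least $3/8$, and more than $2\sigma/\ell$ away on a given side with probability at most $1/8$.
\item[(c)] If $\tau\ge2b$, the pair is admissible.
Indeed, by \eqref{e:mom2} both counts are at least half their means with probability at least $1-32\eta$.
\end{itemize}
As $e^{-b/32}\le(\log n)^{-6.25}$, with probability tending to one these statements hold for all quadruples, including those that the procedure selects.
On this event, (a), (b) and \eqref{B} show that each $I_j$ contains a point $x_j$ with $|x_j-d(F)|\le L2^{-j\beta}$.
We claim that for every level $k$,
\begin{equation}\label{e:oracle}
|\tilde d_n-d(F)|\le2|I_k|+5L2^{-k\beta}.
\end{equation}
If $\hat k\le k$, then $\tilde d_n\in I_k^*$, so $|\tilde d_n-x_k|\le2|I_k|$.
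If $\hat k>k$, then by minimality of $\hat k$ the point $x_{\hat k-1}$ lies outside $I_j^*$ for some $j\ge\hat k$.
Since $I_j^*$ contains all points within $|I_j|$ of $x_j$, we get $|I_j|<|x_j-x_{\hat k-1}|\le2L2^{-k\beta}$.
But $\tilde d_n\in I_j^*$, so $|\tilde d_n-x_j|\le4L2^{-k\beta}$.
This proves \eqref{e:oracle}.

Now take $k,k'$ from \eqref{e:tune}.
For $j\in\{k,k'\}$ we have $\E Z_j\lesssim bm^2P_j$, so $Z_j\le b^2m^2P_j$ with probability $1-O(1/b)$.
Then, by \eqref{e:facts} and $n\ge s_n^{-2}$,
\[
\rho_j\binom m2P_j\gtrsim\min(m^2P_j/b,\ n/b^2)\gtrsim b^{-3}s_n^{-2}.
\]
So the selected quadruple has $\tau\ge2b$ and $\sigma^2\lesssim b^3s_n^2$.
By (b) and (c), $|I_k|\lesssim b^{3/2}s_n/\ell\asymp b^{3/2}\psi_n$, and \eqref{e:oracle} gives the error bound.

As for the cost, each level takes $O(n+\rho_kZ_k)=O(n)$ expected steps.
We may stop at the first level with $Z_k=0$, since finer levels have no edges within blocks.
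Because $\PP(Z_k>0)\lesssim n^22^{-kd(F)}$, the expected number of levels is $O(\log n)$.
Steps 2--4 take polylogarithmic time.

(ii) Let $n'=n/\log\log n$, $J=\lfloor\sqrt{\log n}\rfloor$, and $\beta_i=1+i/J$ for $1\le i\le J$.
Let $F_i$ be the alternative of regime II, built with $\beta_i$ and $n'$ in place of $\beta$ and $n$.
The null does not depend on $i$, and
\[
d(F_i)=d-\delta_i,\qquad\delta_i\asymp c\,(n')^{-2\beta_i/(4\beta_i+d)}.
\]
The ratios $\delta_i/\delta_{i+1}$ tend to infinity uniformly, so the intervals $d(F_i)\pm\delta_i/3$ are disjoint.
By \eqref{e:kl}, a sample of size $n$ from $F_i$ has divergence $O(c^2\log\log n)$ from the null, which is at most $(\log J)/4$ for small $c$.
By Fano's lemma, for every estimator there is an $i$ such that it errs by at least $\delta_i/3$ with probability at least $1/2$ under $F_i$.
Since $2\beta_i/(4\beta_i+d)\ge2/(4+d)$, we have $\delta_i\gtrsim(\log\log n)^{2/(4+d)}\psi_n$, with $\psi_n$ evaluated at $\beta_i$.\qed

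\end{document}
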